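\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ct}{\mathsf{C}^2}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\mx}{mx}

\title{Separating Graph Neural Networks by the Number of Global Readouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing confines a graph neural network (GNN) to a bounded neighborhood of each node. Global readouts, which pool over the whole graph and return the result to every node, lift this restriction, but each of them synchronizes all nodes. One readout is known to suffice for every classifier in the counting logic $\Ct$ if the layers may apply arbitrary functions. This paper determines how many are needed when the layers are neural networks. For ReLU networks with sum aggregation, classifiers of quantifier depth $k$ require exactly $k$ readouts in the worst case, regardless of the width and the number of local layers. Adding max aggregation reduces this number to one. Beyond $\Ct$, the hierarchy is strict for a much larger class of networks. We give a classifier that is computed by $k$ readouts of total width $k+2$, while $k-1$ readouts need total width $\Omega_k(\Delta)$ on connected graphs of maximum degree $\Delta$. This holds for sum, mean, max and attention pooling, and for all activations definable in an o-minimal structure, such as sigmoid, tanh and GELU. All lower bounds allow real weights and exact real arithmetic.
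\end{abstract}

\section{Introduction}

Many prediction tasks on graphs depend on information that is far from the node being classified. A message-passing GNN maintains a state $h_v$ at each node $v$ of a graph $G=(V,E)$. In its basic form it repeats the local update
\begin{align}\label{eq:basic}
h_v \leftarrow \mathsf{upd}\Big(h_v,\ \sum_{u\in\cN(v)} h_u\Big),
\end{align}
where $\cN(v)$ is the neighborhood of $v$ and $\mathsf{upd}$ is a multilayer perceptron (MLP). The usual way to add distant information is a \emph{global readout}, a layer in which the sum in \eqref{eq:basic} runs over all of $V$. Virtual nodes \cite{gilmer} and global attributes \cite{battaglia} are implementations of this operation.

Barcel\'o et al.~\cite{barcelo} proved that GNNs with readouts compute every node classifier in $\Ct$, the two-variable fragment of first-order logic with counting. Their network is of the basic form above, and its number of readouts grows with the formula. Since global operations are costly, they asked whether a few readouts would do. They showed that a single final readout is enough, provided that the MLPs are replaced by functions that encode whole neighborhoods into numbers and decode them afterwards.

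That theorem does not answer the question for networks built from standard activations. To our knowledge, it was not known whether such networks capture $\Ct$ with a bounded number of readouts, or whether $k$ readouts are more powerful than $k-1$ for every $k$. This paper answers both questions, see Table~\ref{tab:main}.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
Network class & Readouts needed for $\Ct$ & Are $k$ readouts stronger\\
 & at quantifier depth $k$ & than $k-1$ for all $k$?\\
\midrule
Arbitrary functions & $1$ \ \cite{barcelo} & No (Sec.~\ref{sec:compare})\\
Sum-ReLU & $\boldsymbol{k}$ \ (Theorem~\ref{thm:relu}) & \textbf{Yes} (Theorems~\ref{thm:relu} and \ref{thm:tame})\\
Sum-max-ReLU & $\boldsymbol{1}$ \ (Theorem~\ref{thm:max}) & \textbf{Yes} (Theorem~\ref{thm:tame})\\
Tame & $\boldsymbol{1}$ \ (Theorem~\ref{thm:max}) & \textbf{Yes} (Theorem~\ref{thm:tame})\\
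\bottomrule
\end{tabular}
\caption{The role of the number of readouts. The width and the number of local layers are finite but unrestricted. The classes are defined in Sec.~\ref{sec:classes}. Bold entries are proved in this paper.}
\label{tab:main}
\end{table}

\medskip\noindent\textbf{Challenges.}
The usual tools for GNN lower bounds do not apply. Arguments based on the Weisfeiler--Leman test exhibit two inputs that no network can distinguish, but one readout already distinguishes all pairs that many readouts do. Arguments from communication complexity count bits, but one real-valued sum can carry the entire histogram of node types. For $\Ct$ there is a further obstacle: the nodes that matter are close to each other, so local layers cannot be dismissed on the grounds of distance. Theorem~\ref{thm:max} shows that suitable local layers can in fact replace all readouts but one.

\subsection{Main Results}

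We say that a GNN computes a classifier if the same network is correct on graphs of every size.

\medskip\noindent\textbf{One readout per quantifier.}
Consider graphs in which some nodes are red. Let $\varphi_{-1}$ be false, and define
\begin{align}\label{eq:phi}
\varphi_0(x)=\mathrm{Red}(x),\qquad
\varphi_j(x)=\neg\varphi_{j-2}(x)\ \wedge\ \forall y\,\big(\varphi_{j-1}(y)\to E(x,y)\big).
\end{align}
By reusing variables, $\varphi_k$ is a two-variable formula of quantifier depth $k$. We prove that no ReLU network with sum aggregation computes $\varphi_k$ with fewer than $k$ readouts. Conversely, $k$ readouts suffice for every $\Ct$ classifier of depth $k$.

\medskip\noindent\textbf{A strict hierarchy for all tame networks.}
Let $n_d$ be the number of nodes of degree $d$, so that $n_d=0$ for $d<0$. Define
\begin{align}\label{eq:Q}
d_0=4,\qquad d_j=\Big\lfloor \frac{n_{d_{j-1}}-n_3}{n_2+1}\Big\rfloor,\qquad Q_k(G,v)=\one[\deg(v)=d_k].
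\end{align}
A small ReLU network with $k$ readouts computes $Q_k$. We prove that $k-1$ readouts do not suffice, even with smooth activations, normalization, attention over neighbors, and any number of local layers. On graphs of maximum degree $\Delta$, removing one readout raises the necessary readout width from at most $k+2$ to $\Theta_k(\Delta)$.

\medskip\noindent\textbf{One readout with max aggregation.}
If a ReLU network may aggregate by maxima as well as by sums, a single final readout suffices for all of $\Ct$.

\subsection{Contributions}
\begin{itemize}
\item We determine the exact worst-case number of readouts that the basic GNN model needs for $\Ct$. In particular, the single-readout theorem of \cite{barcelo} fails for this model, even if one readout is replaced by any constant number.
\item We prove a strict readout hierarchy for tame GNNs, with a width bound that is tight in the maximum degree. No assumption on numerical precision is made.
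\item We recover the single-readout theorem for ReLU networks by adding max aggregation.
\end{itemize}

\section{Related Work}

The study of GNN expressiveness through the Weisfeiler--Leman test goes back to \cite{morris,xu}. The connection to logic, with one network for all graph sizes, was made in \cite{barcelo} and developed in \cite{grohe,benedikt}. It was later shown that GNNs with readouts compute first-order classifiers outside $\Ct$ \cite{hauke}, even with sums only \cite{funk}. Virtual nodes and global self-attention are compared in \cite{distinguished}. These works compare classes of networks in which the number of readouts is zero or unrestricted.

The techniques closest to our proof of Theorem~\ref{thm:relu} are in \cite{sum,targeted,khalife}. The first two papers analyze sum aggregation on parametrized graph families, where states become polynomials in the parameters. In particular, \cite{targeted} exploits that a node receives a common message of its neighbors only after multiplication by its own degree. The third paper uses symmetric polynomials on trees. We use these ideas. Our addition is a hybrid argument in which each readout advances the network by at most one level of a tree.

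Communication complexity gives depth and width bounds for GNNs \cite{loukas} and transformers \cite{chen}, and a hierarchy for hybrids of linear and full attention \cite{ye}. These results assume bounded precision. The classifier \eqref{eq:Q} is a form of pointer chasing, and our proof of Theorem~\ref{thm:tame} reveals one pointer per round, as in \cite{nw}. Gaussian inputs are a standard tool against adaptive linear measurements, see for example \cite{price}. Our passage from integer to real inputs is a simple case of Davenport's principle for counting lattice points \cite{davenport}. Finally, Theorem~\ref{thm:max} uses the modal normal form of two-variable logic \cite{lutz,barcelo}, together with the case distinction on global facts that is familiar from the universal modality \cite{goranko}.

\section{GNNs with Global Readouts}

Graphs are finite, simple and undirected. Each node has a color vector of fixed length with entries in $\{0,1\}$, which is its initial state. A GNN is a finite sequence of layers of two kinds:
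\begin{align}
h_v&\leftarrow \mathsf{upd}\Big(h_v,\ \bigoplus_{u\in\cN(v)}\mathsf{msg}(h_v,h_u)\Big) &&\text{(local layer)},\label{eq:local}\\
h_v&\leftarrow \mathsf{upd}\Big(h_v,\ \bigoplus_{u\in V}\mathsf{msg}(h_u)\Big) &&\text{(readout)}.\label{eq:readout}
\end{align}
Each layer has its own functions $\mathsf{msg}$ and $\mathsf{upd}$ between Euclidean spaces. In each coordinate, $\bigoplus$ is either a sum or a maximum, and it returns $0$ on an empty neighborhood. The network \emph{accepts} $v$ if the first coordinate of its final state is positive. The \emph{value} of a readout is the pooled vector in \eqref{eq:readout}. The \emph{readout width} of a network is the sum of the dimensions of these vectors.

A \emph{$\Ct$ classifier} is a first-order formula with one free variable that uses only two variable names, the color predicates, equality, the edge relation $E$, and counting quantifiers $\exists^{\ge c}$.

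\medskip\noindent\textbf{Readouts vs.\ attention.}
Means and softmax-weighted averages are ratios of sums. Hence \eqref{eq:local} covers attention over neighbors, and \eqref{eq:readout} covers attention pooling with a query shared by all nodes, as well as linear attention. Full self-attention, in which every node has its own softmax query over $V$, is not a readout and is not covered by our lower bounds.

\medskip\noindent\textbf{All sizes vs.\ bounded size.}
We require one network to work for every graph size, as in \cite{barcelo}. This is essential. On graphs of bounded size there are finitely many inputs, and a large MLP can imitate the arbitrary functions of Sec.~\ref{sec:compare} by table lookup.

\subsection{Network classes and analysis highlights}\label{sec:classes}

\begin{definition}[\sc ReLU networks]
A GNN is \emph{sum-max-ReLU} if all its functions are ReLU MLPs with real weights, and each message in \eqref{eq:local} depends only on the sender's state $h_u$. It is \emph{sum-ReLU} if, in addition, every aggregation is a sum.
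\end{definition}

Sum-ReLU networks include GIN \cite{xu} and the simple aggregate-combine-readout networks of \cite{barcelo} with ReLU or truncated ReLU activation. One layer of the latter corresponds to one local layer and one readout.

\begin{definition}[\sc Tame networks]
A GNN is \emph{tame} if all its functions are definable, with real parameters, in one o-minimal expansion of the real field.
\end{definition}

\begin{remark}
There is an o-minimal structure that contains $\exp$ and the Gaussian distribution function \cite{wilkie,speissegger}. Hence all networks built from arithmetic operations, comparisons, ReLU, sigmoid, tanh, SiLU, GELU, softmax and layer normalization are tame. The functions $\sin$ and $\lfloor\cdot\rfloor$ on the whole real line are excluded.
\end{remark}

\noindent\textbf{Analysis highlights.}
Both lower bounds show that a readout cannot isolate information about a part of the graph that has not yet been located. They rely on the following structures.
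\begin{itemize}
\item On trees of node classes, the states of a sum-ReLU network are polynomials in the class sizes and edge densities. When these parameters have very different magnitudes, each ReLU depends only on a leading term.
\item A small class with many larger siblings does not appear in the leading term of any linear combination of readouts, by symmetry. This survives all cancellations that the network may arrange.
\item On long necklaces of small gadgets, a readout is an affine function of the gadget counts once the earlier readouts are fixed. Local layers influence only its coefficients.
\item A tame decision rule changes its value a bounded number of times along any line. It therefore cannot exploit the fact that large counts are integers.
\end{itemize}

\subsection{Expressiveness analysis: sum-ReLU scenario}

\begin{theorem}\label{thm:relu}
Let $k\ge1$. Every $\Ct$ classifier of quantifier depth at most $k$ is computed by a sum-ReLU GNN with $k$ readouts. No sum-ReLU GNN with fewer than $k$ readouts computes the classifier $\varphi_k$ in \eqref{eq:phi}. (See Appendix~\ref{app:relu} for the proof.)
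\end{theorem}

\begin{remark}
The hard formula uses one color and no counting quantifiers. The lower bound needs no margin between accepted and rejected nodes.
\end{remark}

A \emph{sum-ReLU graph classifier} runs a sum-ReLU GNN, applies a ReLU MLP to the values of its readouts, and accepts the graph if the result is positive. The final pooling step thus counts as a readout.

\begin{corollary}\label{cor:graph}
For every $k\ge1$, the property $\exists x\,\varphi_k(x)$ is decided by a sum-ReLU graph classifier with $k+1$ readouts, and by none with $k$ readouts. (See Appendix~\ref{app:cor} for the proof.)
\end{corollary}

\subsection{Expressiveness analysis: tame scenario}

\begin{theorem}\label{thm:tame}
Let $k\ge1$ and $\Delta\ge16$, and let $Q_k$ be the classifier \eqref{eq:Q} on uncolored graphs.
\begin{enumerate}
\item[(i)] A sum-ReLU GNN with two local layers, $k$ readouts and readout width $k+2$ computes $Q_k$ on all graphs.
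\item[(ii)] If a tame GNN with fewer than $k$ readouts computes $Q_k$ on all connected graphs of maximum degree at most $\Delta$, then its readout width $W$ satisfies
\begin{align}\label{eq:width}
W\ \ge\ \frac{\Delta}{22\,k^{3/2}}-k .
\end{align}
\item[(iii)] A sum-ReLU GNN with one readout of width $\Delta+1$ computes $Q_k$ on all graphs of maximum degree at most $\Delta$.
\end{enumerate}
In particular, no tame GNN with fewer than $k$ readouts computes $Q_k$ on all connected graphs. (See Appendix~\ref{app:tame} for the proof.)
\end{theorem}

\begin{remark}
The bound \eqref{eq:width} does not depend on the number of local layers, their width, or the size of the MLPs. For fixed $k$ and large $\Delta$, parts (ii) and (iii) show that $k-1$ readouts need the same width as a single readout, up to a constant factor. The saving appears only with the $k$-th readout.
\end{remark}

\subsection{Comparison with unrestricted networks}\label{sec:compare}

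The encoding argument of \cite{xu,barcelo} explains why some restriction on the functions is needed. Consider any GNN with $T$ local layers. By induction over the layers, the final state of $v$ is determined by the color of $v$ after $T$ rounds of color refinement, together with the histogram of these colors. There are countably many colors. If they are mapped to rationally independent real numbers, a sum determines the multiset of its summands. Thus $T$ local layers and one scalar readout recover everything that the original network can use, and the hierarchy collapses.

Theorem~\ref{thm:tame} shows that no tame network can carry out this simulation for $Q_k$ when $k\ge2$. For sum-ReLU networks, Theorem~\ref{thm:relu} shows that it already fails within two-variable logic.

\section{GNNs with a Single Readout}

The formulas $\varphi_k$ are hard for sum aggregation. We now show that max aggregation removes this difficulty for all of $\Ct$.

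\medskip\noindent\textbf{Intuition.}
The only nonlocal operation in $\Ct$ tests whether a node is adjacent to all but at most $c$ members of a set $S$. Suppose that $S$ is large and that some node passes the test. Then every plausible candidate has a common neighbor with a node that has the most neighbors in $S$. Two rounds of max aggregation therefore tell each candidate $|S|$, up to an additive error in $\{0,\dots,c\}$ that is the same for all candidates. The network can try all values of this error in parallel and check them at the end.

\medskip\noindent\textbf{Expressiveness.}
Applying this idea to all subformulas at once gives the following result.

\begin{theorem}\label{thm:max}
Every $\Ct$ classifier is computed by a sum-max-ReLU GNN whose only readout is its last layer. (See Appendix~\ref{app:max} for the proof.)
\end{theorem}

\begin{remark}
One readout is necessary, since adding an isolated red node can change $\varphi_1$ at other nodes. The width of our construction is exponential in the number of nonlocal tests in the formula, and it is independent of the graph.
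\end{remark}

\section{Conclusion}

Each additional global readout increases the expressive power of tame GNNs, and local layers cannot compensate for a missing one. For $\Ct$ classifiers of depth $k$, ReLU networks need $k$ readouts with sums alone and one readout with sums and maxima. Our lower bounds concern correctness at all graph sizes, and the graphs on which a given network fails may be very large. Bounding their size remains open, as does the number of readouts needed for $\Ct$ with sum and mean aggregation.

\appendix

\section{Preliminary}\label{app:prelim}

\noindent\textbf{Notation.}
For $S\subseteq V$ we write $\deg_S(v)=|\cN(v)\cap S|$ and $\miss_S(v)=|S|-\deg_S(v)$.

\medskip\noindent\textbf{Integer tests.}
For an integer $a$ we have $\one[a\ge0]=\relu(a+1)-\relu(a)$. Hence a ReLU MLP evaluates exactly any Boolean combination of linear inequalities with integer coefficients on integer inputs. Earlier values can always be kept in extra coordinates of the state.

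\medskip\noindent\textbf{Normal form of $\Ct$} \cite{lutz,barcelo}\textbf{.}
Every classifier of depth $j\ge1$ is a Boolean combination of classifiers of smaller depth and of tests
\begin{align}\label{eq:normal}
\deg_S(v)\le c,\qquad \miss_S(v)\le c,
\end{align}
where $c\ge0$ is an integer and $S$ is the set selected by a classifier of smaller depth.

To verify this, consider a formula $\exists^{\ge c}y\,\theta(x,y)$. Here $\theta$ is a Boolean combination of $x=y$, $E(x,y)$, and formulas with at most one free variable. Distinguish cases according to the truth values of those formulas in which $y$ is not free. Then split the witnesses $y$ into $x$ itself, its neighbors, and the other nodes. In each case the number of witnesses has the form
\[
\one[x\in S_1]+\deg_{S_2}(x)+\miss_{S_3}(x)-\one[x\in S_3].
\]
Comparing this number with $c$ is a Boolean combination of the stated kind.

\medskip\noindent\textbf{Definable functions.}
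We use two facts about an o-minimal expansion of the real field \cite[Chapters 1 and 3]{vdd}.
\begin{itemize}
\item[(O1)] Definable functions are Borel measurable. They are closed under composition, arithmetic operations, finite maxima, and case distinctions by inequalities.
\item[(O2)] If $F$ is a definable function on $\RR^n$ with finite range, there is a number $K$ such that every axis-parallel line is a union of at most $K$ points and intervals, on each of which $F$ is constant.
\end{itemize}

\section{Expressiveness analysis for sum-ReLU scenario}\label{app:relu}

\subsection{Proof Outline for Theorem~\ref{thm:relu}}

Fix a sum-ReLU GNN. We write it as a program with $N$ scalar \emph{registers}, each of which has a value at every node. A register is either the input color, or is obtained from earlier registers by one of four operations: an affine combination, a ReLU, a sum over neighbors, or a global sum. A readout is a consecutive group of global sums whose arguments all precede the group.

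\medskip\noindent\textbf{Graphs.}
Let $m=N^2+N+2$. Consider the tree of all words over $\{1,\dots,m\}$ of length at most $k$. Write $u^-$ for the parent of a nonempty word $u$, and let $p_j$ be the word consisting of $j$ copies of the letter $m$. Each word $u$ is replaced by an independent set $V_u$ of $s_u$ nodes. The red nodes are those in the root class $V_{p_0}$.

The classes $V_u$ and $V_{u^-}$ are joined by a biregular graph of density $r_u$. In all our graphs, $1/r_u$ is an integer that divides both class sizes. We can therefore split both classes into $1/r_u$ equal parts and join corresponding parts completely.

A register $h$ has a common value $h_u$ on $V_u$. Its neighbor sum at $u$ and its global sum are
\begin{align}\label{eq:sums}
r_us_{u^-}h_{u^-}+\sum_{i=1}^m r_{ui}s_{ui}h_{ui}
\qquad\text{and}\qquad
\sum_w s_wh_w ,
\end{align}
where terms for words outside the tree are omitted.

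\medskip\noindent\textbf{Formal runs.}
We now regard $s_u$ and $r_u$ as variables. List the words in dictionary order, with prefixes first, and order the monomials as follows. First compare their $s$-parts: at the first word where the $s$-exponents differ, the larger exponent gives the larger monomial. If the $s$-parts agree, then at the first word where the $r$-exponents differ, the smaller exponent gives the larger monomial. This total order is preserved under multiplication by a monomial.

The \emph{leading term} of a nonzero real polynomial is its term with the largest monomial. Its \emph{sign} is the sign of that term's coefficient, and the zero polynomial has sign $0$. The \emph{top part} of a nonzero polynomial is the sum of its terms with the largest $s$-part. The top part contains the leading term.

For $0\le j\le k$, \emph{run $j$} executes the program over polynomials, using \eqref{eq:sums} with
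\[
r_{p_1}=\dots=r_{p_j}=1
\]
and with all other variables left free. A ReLU returns its argument if the sign is positive, and $0$ otherwise. Induction along the program using \eqref{eq:sums} gives the following property in every run.
\begin{itemize}
\item[(P)] Each $h_u$ has degree at most $N$ in the $s$-variables. For $w\ne u$, every monomial of $h_u$ that contains $r_w$ also contains $s_w$.
\end{itemize}
Indeed, in \eqref{eq:sums} the value $h_w$ is always multiplied by $s_w$, and a new factor $r_w$ with $w\ne u$ comes together with $s_w$.

\begin{lemma}[\sc Realization]\label{lem:real}
For each $j$ there is a graph $G_j$ of the above form on which every register has the same sign as in run $j$. In $G_j$, the formula $\varphi_l$ selects exactly $V_{p_l}$ for $0\le l\le j$. If $j<k$, then $\varphi_{j+1}$ selects no node of $G_j$.
\end{lemma}

Fix $j<k$. \emph{Block $i$} consists of the words with prefix $p_ji$, together with their variables. All these variables are free in run $j$. A permutation $\gamma$ of $\{1,\dots,m\}$ permutes the blocks by changing letter $j+1$, and it fixes all other words. It acts on polynomials by renaming variables.

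\begin{lemma}[\sc Symmetric polynomials]\label{lem:sym}
Let $f\ne0$ have degree at most $N$ in the $s$-variables and be invariant under all permutations of a set $I$ of blocks. Suppose that, for each word $w$ in these blocks, every monomial of $f$ containing $r_w$ also contains $s_w$. Then, among the blocks in $I$, only the first $N$ can occur in the top part of $f$.
\end{lemma}

We call a polynomial \emph{blind to $p_{j+1}$} if it is zero or if its top part contains no variable of block $m$. Note that block $m$ is the subtree rooted at $p_{j+1}$.

\begin{lemma}[\sc Hidden subtree]\label{lem:blind}
In run $j<k$, the following polynomials are blind to $p_{j+1}$:
\begin{enumerate}
\item[(a)] every register value $h_u$ with $u$ outside block $m$;
\item[(b)] every real linear combination of $1$ and the register values at $p_j$, which include all global sums.
\end{enumerate}
\end{lemma}

The next lemma is the main step. It shows that completing the join between $V_{p_j}$ and $V_{p_{j+1}}$ changes no sign before readout $j+1$. If there is no such readout, the lemma applies to all registers.

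\begin{lemma}[\sc One level per readout]\label{lem:hybrid}
Let $j<k$, and let $h$ be a register that precedes readout $j+1$. For every word $u$, the value $h_u$ in run $j+1$ is obtained from its value in run $j$ by setting $r_{p_{j+1}}=1$, and the two values have the same sign.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:real}}

Run $j$ produces finitely many polynomials. Let $D\ge2$ be an integer that exceeds all exponents in them. List the free variables by priority: first the $s$-variables and then the $r$-variables, each in dictionary order. Give them the weights $\dots,D^2,D,1$ in this order. Replace an $s$-variable of weight $a$ by $X^a$, and an $r$-variable of weight $a$ by $X^{-a}$.

Since $(D-1)(1+D+\dots+D^{e-1})<D^e$, larger monomials become higher powers of $X$. For a large integer $X$, each of the polynomials therefore evaluates to a number of the same sign. Every $1/r_u$ divides every $s_w$, so these values define a graph $G_j$. By induction along the program, the computation on $G_j$ is the evaluation of run $j$.

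The only densities equal to $1$ are $r_{p_1},\dots,r_{p_j}$. Hence, for $1\le l\le j+1$, the nodes adjacent to all of $V_{p_{l-1}}$ are those of $V_{p_{l-2}}$ if $l\ge2$, together with those of $V_{p_l}$ if $l\le j$. The statements about $\varphi_l$ follow from \eqref{eq:phi} by induction. \qed

\subsection{Proof of Lemma~\ref{lem:sym}}

Suppose that a monomial in the top part contains a variable of a block $i\in I$ that is not among the first $N$. Then it contains an $s$-variable of block $i$. By the degree bound, one of the first $N$ blocks of $I$, say $i'$, contributes no $s$-variable to this monomial. Exchanging $i$ and $i'$ gives another monomial of $f$. Its $s$-part is strictly larger, because block $i'$ precedes block $i$. This contradicts the definition of the top part. \qed

\subsection{Proof of Lemma~\ref{lem:blind}}

We first show by induction on $t$ that the $t$-th register $h$ satisfies
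\begin{align}\label{eq:equiv}
h_{\gamma u}=\gamma h_u\quad\text{for all $u$ and all permutations $\gamma$ that fix }1,\dots,tN .
\end{align}
The input color, affine combinations and both sums in \eqref{eq:sums} commute with $\gamma$. It remains to treat the case that the $t$-th register is $\relu(f)$, where the register $f$ satisfies \eqref{eq:equiv} for permutations fixing $1,\dots,q$, with $q=(t-1)N$. It suffices to show that $f_u$ and $f_{\gamma u}$ have the same sign when $\gamma$ exchanges two blocks $i,i'>q+N$. This is clear if $\gamma u=u$ or $f_u=0$. So assume that $u$ lies in block $i$ and that $f_u\ne0$.

The polynomial $f_u$ is invariant under permutations of $\{q+1,\dots,m\}\setminus\{i\}$. Let $\tilde f$ be the sum of those terms of $f_u$ that involve no block after $q+N$ other than $i$. By (P) and Lemma~\ref{lem:sym}, $f_u$ and $\tilde f$ have the same leading term. In the same way, $f_{\gamma u}=\gamma f_u$ and $\gamma\tilde f$ have the same leading term. The blocks after $q+N$ are consecutive in dictionary order. Renaming block $i$ as $i'$ thus preserves the relative order of all variables in $\tilde f$, so $\tilde f$ and $\gamma\tilde f$ have the same leading coefficient. This proves \eqref{eq:equiv}.

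Now let $u$ lie outside block $m$. Let $I$ consist of the blocks $N^2+1,\dots,m$, except for the one containing $u$, if any. Then $|I|\ge N+1$, and $m$ is the last element of $I$. By \eqref{eq:equiv} and (P), every nonzero real linear combination of $1$ and the register values at $u$ satisfies the hypotheses of Lemma~\ref{lem:sym}. Its top part therefore avoids block $m$. This gives both (a) and (b). \qed

\subsection{Proof of Lemma~\ref{lem:hybrid}}

We use induction on $j$. Write $\rho=r_{p_{j+1}}$, and let $\bar f$ be the result of setting $\rho=1$ in $f$. It suffices to show that, in run $j$, the polynomials $h_u$ and $\bar h_u$ have the same sign for every register $h$ before readout $j+1$. The substitution then commutes with every operation up to that point, including each ReLU, and so it produces run $j+1$.

Setting $\rho=1$ does not change $s$-parts. Hence, if $f\ne0$ is blind to $p_{j+1}$, then $f$ and $\bar f$ have the same top part. Together with Lemma~\ref{lem:blind}(a), this settles the words $u$ outside block $m$.

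\medskip\noindent\textbf{Decomposition.}
Let $\mathcal Z$ be the real span of $1$ and the global sums in the first $j$ readouts of run $j$. Let $\mathcal Y$ be the real span of $1$ and the register values at $p_j$. For $u$ in block $m$, we claim that
\begin{align}\label{eq:decomp}
h_u=A+\rho\,s_{p_j}B,\qquad A=\sum_M M Z_M,\qquad B=\sum_M M Y_M ,
\end{align}
where $Z_M\in\mathcal Z$, $Y_M\in\mathcal Y$, and $M$ ranges over finitely many distinct monomials in the variables of block $m$ other than $\rho$.

This follows by induction along the program. Constants and the global sums available before readout $j+1$ lie in $\mathcal Z$. Affine combinations preserve the form \eqref{eq:decomp}, and a ReLU returns its argument or $0$. In a neighbor sum, a contribution from inside block $m$ is multiplied by an allowed monomial. The only contribution from outside is $\rho\,s_{p_j}$ times a register value at $p_j$.

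\medskip\noindent\textbf{Leading terms of $A$ and $B$.}
By Lemma~\ref{lem:blind}(b), all $Z_M$ and $Y_M$ are blind to $p_{j+1}$. The nonzero products $MZ_M$ therefore have pairwise distinct leading monomials, and the largest of their leading terms is the leading term of $A$. The same description applies to $\bar A=\sum_M M\bar Z_M$. Thus $A$ and $\bar A$ are both zero or have the same leading term. The same holds for $B$ and $\bar B$.

\medskip\noindent\textbf{The leading term of $A$ does not contain $s_{p_j}$.}
No $M$ contains $s_{p_j}$, so it is enough to prove this for each nonzero $Z_M$. If $j=0$, then $Z_M$ is a constant. Let $j\ge1$. The first $j$ readouts sum registers that precede readout $j$. By the induction hypothesis, $Z_M$ is obtained by setting $r_{p_j}=1$ in the corresponding linear combination $Z'_M$ of $1$ and global sums in run $j-1$. By Lemma~\ref{lem:blind}(b) for run $j-1$, the polynomial $Z'_M$ is blind to $p_j$. So $Z_M$ and $Z'_M$ have the same top part, and it does not contain $s_{p_j}$.

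\medskip\noindent\textbf{Comparison.}
If $A$ or $B$ is zero, then $h_u$ and $\bar h_u=\bar A+s_{p_j}\bar B$ have the same sign by the above. Otherwise, the leading monomials of $A$ and $s_{p_j}B$ have different $s$-parts, because only the second contains $s_{p_j}$. The one with the larger $s$-part determines the sign of both $h_u$ and $\bar h_u$. \qed

\subsection{Proof of Theorem~\ref{thm:relu}}

For the upper bound, evaluate the normal form of Appendix~\ref{app:prelim} in order of depth. Suppose that the indicators of all required sets $S$ of depth less than $j$ are available. One local layer computes all the numbers $\deg_S(v)$, and one readout computes all the numbers $|S|$. An MLP then evaluates the tests \eqref{eq:normal} and all required classifiers of depth $j$. This uses $k$ readouts in total.

For the lower bound, suppose that the network has fewer than $k$ readouts. By Lemma~\ref{lem:hybrid} with $j=k-1$, its output at $p_k$ has the same sign in runs $k-1$ and $k$. By Lemma~\ref{lem:real}, it makes the same decision on $V_{p_k}$ in $G_{k-1}$ and in $G_k$. But $\varphi_k$ is false on this class in $G_{k-1}$ and true on it in $G_k$. \qed

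\subsection{Proof of Corollary~\ref{cor:graph}}\label{app:cor}

One further readout counts the nodes that satisfy $\varphi_k$, which gives the upper bound.

Now take a graph classifier with $k$ readouts. Discard the node updates after the last pooling step, and append the final MLP to the program. By Lemma~\ref{lem:hybrid} with $j=k-1$, all global sums in run $k$ are obtained from those in run $k-1$ by setting $r_{p_k}=1$. In run $k-1$, every register of the final MLP is a real linear combination of $1$ and global sums, and so it is blind to $p_k$ by Lemma~\ref{lem:blind}(b). The substitution therefore preserves the signs of these registers too. Hence $G_{k-1}$ and $G_k$ receive the same decision, although only $G_k$ satisfies $\exists x\,\varphi_k(x)$. \qed

\section{Expressiveness analysis for tame scenario}\label{app:tame}

\subsection{Proof Outline for Theorem~\ref{thm:tame}}

Fix a tame GNN with $T$ local layers and readout width $W$. After adding empty readouts if necessary, assume that it has exactly $k-1$ readouts.

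A \emph{bead of type $d\ge2$} is the complete graph on $d+1$ nodes with one edge removed. The ends of the removed edge are its left and right ports. For positive integers $\mu=(\mu_2,\dots,\mu_\Delta)$, arrange on a circle a segment of $\mu_2$ beads of type $2$, then a segment of $\mu_3$ beads of type $3$, and so on. Join the right port of each bead to the left port of the next. The resulting graph $G(\mu)$ is connected. Every node in a bead of type $d$ has degree $d$, so $n_d=(d+1)\mu_d$.

\begin{lemma}[\sc Readouts are linear measurements]\label{lem:linear}
There are definable vector-valued functions $a_j$, definable matrix-valued functions $B_j$ with $W$ rows in total, and a definable function $\hat d$ with finite range, with the following property. For real $\mu$, put
\begin{align}\label{eq:linear}
z_j=a_j(z_{<j})+B_j(z_{<j})\,\mu\quad(1\le j<k),\qquad F(\mu)=\hat d(z_1,\dots,z_{k-1}),
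\end{align}
where $z_{<j}=(z_1,\dots,z_{j-1})$. Suppose that all $\mu_d$ are integers greater than $2T$, that the network computes $Q_k$ at all nodes of $G(\mu)$, and that $2\le d_k\le\Delta$ in this graph. Then $F(\mu)=d_k$.
\end{lemma}

Next we define a random input. Let $I=\{4,\dots,\Delta\}$, let $g\in\RR^I$ be a standard Gaussian vector, and put $x_d=\Delta/2+\sigma g_d$ for some $\sigma>0$. Define $i_0=4$, and $i_j=\lfloor x_{i_{j-1}}\rfloor$ as long as $i_{j-1}\in I$. Let $\cE$ be the event that $i_0,\dots,i_k$ all lie in $I$.

\begin{lemma}[\sc Gaussian pointer chasing]\label{lem:gauss}
It holds that $\PP(\cE)\ge1-16k\sigma^2/\Delta^2$. Consider a measurable procedure that observes at most $W$ linear functionals of $g$ in $k-1$ rounds, where the functionals of each round depend only on the results of earlier rounds. Its output $Y$ satisfies
\[
\PP(\cE,\ Y=i_k)\le \frac{2k(W+k)}{\sigma}.
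\]
\end{lemma}

For a positive integer $L$ and a positive multiple $t$ of $12$, define
\begin{align}\label{eq:mu}
\mu^t_2=\frac t3,\qquad \mu^t_3=\frac{tL}4,\qquad \mu^t_d=\frac{t(L+x_d)}{d+1}\quad(d\in I).
\end{align}
The first two entries are integers. The next lemma is the only place where (O2) is used.

\begin{lemma}[\sc Rounding]\label{lem:round}
For fixed $L$, we have $\PP\big(F(\lfloor\mu^t\rfloor)\ne F(\mu^t)\big)\to0$ as $t\to\infty$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:linear}}

Treat the readout values $z_1,z_2,\dots$ as external inputs. By induction over the layers and (O1), the state of a node after $l$ local layers is a definable function of the readout values received so far. This function depends only on the position of the node in its bead, the type of that bead, and the types of the $l$ beads on either side.

Call a bead \emph{interior} if it is not among the first $T$ or the last $T$ beads of its segment. Suppose that all $\mu_d>2T$. There are $\mu_d-2T\ge1$ interior beads of type $d$, and they all have the same state functions. The remaining beads and their state functions do not depend on $\mu$.

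A summed coordinate of readout $j$ therefore has the form
\[
\beta(z_{<j})+\sum_d(\mu_d-2T)\,\alpha_d(z_{<j})
\]
with definable $\beta$ and $\alpha_d$. A maximized coordinate is the maximum of a fixed finite list of definable functions of $z_{<j}$. Both have the form \eqref{eq:linear}.

Finally, let $\hat d(z)$ be the least $d$ such that an interior bead of type $d$ contains an accepted node, or $0$ if there is none. This function is definable. If the network is correct and $2\le d_k\le\Delta$, the accepted nodes are exactly those in beads of type $d_k$, so $\hat d(z)=d_k$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

Since $\Delta\ge16$, the inequality $|\sigma g_d|\le\Delta/4$ implies $\lfloor x_d\rfloor\in I$. Expose the coordinates in the order in which the pointers visit them. The sequence can leave $I$ only when it reads a new coordinate. By Chebyshev's inequality, this happens with probability at most $16\sigma^2/\Delta^2$ per step. The first claim follows.

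For the second claim, we give the procedure one extra measurement in each round $j$, namely $g_{i_{j-1}}$, provided that $i_{j-1}$ is defined and lies in $I$. Let $\cH_j$ be the $\sigma$-field of the observations in the first $j$ rounds. Then $i_j$ is $\cH_j$-measurable, so the extra measurements are legitimate.

Let $P_j$ be the orthogonal projection onto the span of all measurement vectors in the first $j$ rounds, with $P_0=0$. For $j\ge1$, the matrix $P_j$ is $\cH_{j-1}$-measurable and has rank at most $W+k$. Given $\cH_j$, the vector $g$ is Gaussian with covariance $\mathrm{Id}-P_j$. This follows by induction, because the measurement vectors of a round are fixed once we condition on the earlier rounds.

Define
\[
K_j=\{i\in I:(P_j)_{ii}>1/2\},\qquad\text{so that}\qquad |K_j|\le2\operatorname{tr}P_j\le2(W+k).
\]
Let $\mathcal A_j\in\cH_j$ be the event that $i_l\in I\setminus K_l$ for all $l\le j$. The event $\mathcal A_0$ always holds. On $\mathcal A_j$, the conditional variance of $x_{i_j}$ given $\cH_j$ is at least $\sigma^2/2$, so its conditional density is at most $1/\sigma$. Hence $i_{j+1}$ takes any particular value with conditional probability at most $1/\sigma$. The set $K_{j+1}$ is $\cH_j$-measurable, and $Y$ is $\cH_{k-1}$-measurable. Therefore
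\[
\PP(\mathcal A_j,\ i_{j+1}\in K_{j+1})\le\frac{2(W+k)}\sigma\quad(0\le j\le k-2),
\qquad
\PP(\mathcal A_{k-1},\ i_k=Y)\le\frac1\sigma .
\]
If $\cE$ holds and $Y=i_k$, then one of these $k$ events occurs. A union bound completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

The function $F$ is definable and has finite range. Let $K$ be as in (O2). The coordinates $\mu^t_d$ with $d\in I$ are independent, and each has density at most $(\Delta+1)/(t\sigma)$. Round them one at a time. When rounding coordinate $d$, condition on all the others. The value of $F$ can change only if $\mu^t_d$ lies within distance $1$ of one of at most $2K$ points determined by those other coordinates. The total probability of a change is therefore at most $4K\Delta(\Delta+1)/(t\sigma)$. \qed

\subsection{Proof of Theorem~\ref{thm:tame}}

\noindent\textbf{Part (i).}
One local layer computes $\deg(v)$, and the first readout computes $n_2$, $n_3$ and $n_4$. In a second local layer each node sends $n_2+1$, so that $v$ obtains $b_v=\deg(v)(n_2+1)$. By \eqref{eq:Q},
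\[
\deg(v)=d_j\iff 0\le n_{d_{j-1}}-n_3-b_v\le n_2 .
\]
Once $n_{d_{j-1}}$ is known, an MLP evaluates this integer test. For $j<k$, readout $j+1$ sums its indicator and yields $n_{d_j}$. There are $k$ readouts, of total width $3+(k-1)$.

\medskip\noindent\textbf{Part (ii).}
Take $\sigma=\Delta/(8\sqrt k)$, so that $\PP(\cE)\ge3/4$. Let $\cE_L$ be the event that $\cE$ holds and $L+x_d>0$ for all $d\in I$. On $\cE_L$, all entries of $\lfloor\mu^t\rfloor$ exceed $2T$ for large $t$. By \eqref{eq:mu}, the graphs $G(\lfloor\mu^t\rfloor)$ then satisfy
\[
\frac{n_d-n_3}{n_2+1}\longrightarrow x_d\qquad(d\in I,\ t\to\infty).
\]
Almost surely no $x_d$ is an integer. Hence, almost surely on $\cE_L$, we have $d_j=i_j$ for all $j\le k$ once $t$ is large. Lemma~\ref{lem:linear} then gives $F(\lfloor\mu^t\rfloor)=i_k$. By Fatou's lemma and Lemma~\ref{lem:round},
\[
\PP(\cE_L)\le\liminf_{t\to\infty}\PP\big(\cE,\ F(\mu^t)=i_k\big).
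\]
For each $t$, the vector $\mu^t$ is an affine function of $g$. By \eqref{eq:linear}, $F(\mu^t)$ is thus the output of a procedure as in Lemma~\ref{lem:gauss}, and the right side is at most $2k(W+k)/\sigma$. Letting $L\to\infty$ yields
\[
\frac34\le\frac{16\,k^{3/2}(W+k)}{\Delta},
\]
which implies \eqref{eq:width}.

\medskip\noindent\textbf{Part (iii).}
One readout computes $n_0,\dots,n_\Delta$. For each $a\in\{0,n_0,\dots,n_\Delta\}$ and each $e\in\{0,\dots,\Delta\}$, an MLP evaluates the integer test $0\le a-n_3-e(n_2+1)\le n_2$. These bits determine, step by step, whether $d_j$ lies in $\{0,\dots,\Delta\}$ and what its value is if it does. The case $a=0$ handles pointers outside this range. Hence $Q_k(G,v)$ is a Boolean function of these bits and the indicators $\one[\deg(v)=e]$.

The last statement of the theorem follows from (ii) by letting $\Delta\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}

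\noindent\textbf{One nonlocal test.}
Consider a test $\miss_S(v)\le c$. Let $\mx_S(v)$ be the maximum of $\deg_S$ over the nodes at distance at most $2$ from $v$. Given the indicator of $S$, three local layers compute $\deg_S$ and $\mx_S$. Define the \emph{advice} for this test as
\begin{align}\label{eq:advice}
(a,b)=\Big(\min\{|S|,\,2c+1\},\ \ \min\big\{|S|-\max_{u\in V}\deg_S(u),\,c+1\big\}\Big).
\end{align}
It takes finitely many values. Given the advice, the test becomes local:
\begin{itemize}
\item If $a\le2c$, then $|S|=a$, and the test is $\deg_S(v)\ge a-c$.
\item If $a=2c+1$ and $b=c+1$, the test fails at every node.
\item If $a=2c+1$ and $b\le c$, the test holds exactly when $\deg_S(v)>c$ and $\deg_S(v)\ge\mx_S(v)+b-c$.
\end{itemize}
To verify the last case, let $v^\star$ maximize $\deg_S$. It is adjacent to all but $b\le c$ nodes of $S$. If $\deg_S(v)>c$, then $v$ and $v^\star$ have a common neighbor, and so $\mx_S(v)+b=|S|$. If $\deg_S(v)\le c$, then $\miss_S(v)\ge c+1$, and the test fails.

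\medskip\noindent\textbf{All tests.}
Put the classifier into the normal form of Appendix~\ref{app:prelim} recursively. List its tests of the form $\miss_S(v)\le c$ so that inner tests come first. A \emph{guess} assigns a possible advice value to each of them. There are finitely many guesses.

For all guesses in parallel, local layers evaluate the formula from the inside out, replacing each listed test by the local rule for its guessed advice. This produces a tentative set $S$ for each guess and each test, and a tentative output for each guess. A single readout then computes $|S|$ and $\max_u\deg_S(u)$ for all tentative sets. Call a guess \emph{consistent} if, for every test, the guessed advice equals \eqref{eq:advice} evaluated on the tentative set.

By induction along the list, the guess that consists of the true advice values produces the true sets, and so it is consistent. For any other guess, consider the first test whose advice is wrong. The tentative set of that test depends only on earlier advice, so it is the true set, and the guess is inconsistent. Thus exactly one guess is consistent, and its tentative output is correct.

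Consistency is a Boolean combination of integer tests on the value of the readout. The update MLP of the readout layer can therefore accept $v$ exactly when some consistent guess accepts it. \qed

\end{document}
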